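# Exact Approximation Thresholds for Dense Koopmans–Beckmann Assignment under Randomized ETH, with Applications to Graph Isomorphism

Claude

*Autonomous unpublished manuscript*

**Abstract**

Assuming the randomized Exponential Time Hypothesis (ETH), we determine the best polynomial-time guarantee for dense quadratic assignment in Koopmans–Beckmann form, and for its analogues of every fixed degree, with entries from a fixed finite set. The limiting local statistics of the two inputs confine the optimum to an interval. An algorithm based on weak regularity attains the upper end. We show that for *every* pair of limits for which the two ends differ, telling them apart takes time $n^{\log n/(\log\log n)^{O(1)}}$. This nearly matches the time in which the algorithm of Arora, Frieze and Kaplan finds a near-optimal solution.

In particular, under the same hypothesis, no polynomial-time algorithm aligns two dense graphs noticeably better than a random bijection in the worst case, even when $\epsilon n^2$ edits make them isomorphic. The best polynomial-time ratio for maximizing the number of agreeing pairs is exactly $1/2$.

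## 1 Introduction

In an *alignment problem* we are given two arrays $A$ and $B$ on a set $V$ of $n$ vertices. Each assigns a symbol from an alphabet $\Sigma$ to every ordered $d$-tuple of distinct vertices. We wish to

$$\begin{array}{ll}\text{minimize} & \mathrm{val}(\pi)=\mathbf E_u\, c\big(A(u),B(\pi u)\big)\\ \text{s.t.} & \pi \text{ is a permutation of } V,\end{array} \tag{1}$$

where $u$ is a uniformly random such tuple. The degree $d\ge2$, the finite alphabet $\Sigma$ and the rational cost function $c:\Sigma^2\to[0,1]$ are fixed. We denote the minimum by $\mathrm{OPT}(A,B)$.

For $d=2$ and $c(\sigma,\tau)=\sigma\tau$ this is the Quadratic Assignment Problem (QAP) of Koopmans and Beckmann. For graphs, with cost 1 on unequal symbols, it is graph isomorphism viewed as an optimization problem.

Arora, Frieze and Kaplan [AFK02] showed how to solve (1) within additive error $\epsilon$ in time $n^{O(\log n/\epsilon^2)}$. They obtained polynomial running times for special cases such as linear arrangement. This raises a question that is finer than the existence of an approximation scheme. How good a permutation can be found in polynomial time, and how does the answer depend on the structure of $A$ and $B$?

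There is a simple strategy. Partition each input into a few regular parts, decide how much of each part of $A$ goes to each part of $B$, and choose the rest of the permutation at random. This aligns the coarse structure of the inputs and leaves their fine structure independent. On two copies of a quasirandom graph it does no better than a random permutation.

This paper shows that, under the randomized ETH, the simple strategy is optimal. Moreover, it is optimal separately for every choice of the limiting local statistics of $A$ and $B$, for every cost function and for every degree.

### 1.1 Related Work

Frieze and Kannan [FK99] introduced weak regularity and used it to give a polynomial-time scheme for a restricted QAP. Our algorithm is their method, and we claim no novelty for it. Our contribution is the matching lower bound. In form it resembles Raghavendra's theorem [Rag08] that one algorithm is optimal for all constraint satisfaction problems.

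Arvind, Köbler, Kuhnert and Vasudev [AKKV12] derived from [AFK02] a quasi-polynomial approximation scheme for maximizing the number of agreeing pairs of two graphs. Dahan, Grohe, Neuen and Novotný [DGNN26] obtained additive error $\epsilon n^2$ in time $n^{O(D/\epsilon^2)}$ when both graphs have VC dimension at most $D$. They asked whether isomorphic pairs can be distinguished from $\epsilon n^2$-far pairs in polynomial time. Correlated *random* graphs can be aligned in polynomial time at any constant correlation [DL23].

**Previous work on lower bounds.** Makarychev, Manokaran and Sviridenko [MMS14] proved strong inapproximability for maximum QAP without a density assumption. O'Donnell, Wright, Wu and Zhou [OWWZ14] obtained a small constant gap for nearly isomorphic sparse graphs under Feige's random 3XOR hypothesis. Aaronson, Impagliazzo and Moshkovitz [AIM14] proved a quasi-polynomial lower bound for free games, whose payoffs do not have the two-array form (1).

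The closest construction to ours is that of Pikhurko and Verbitsky [PV26]. They combine translations of binary vector spaces with random complementation. This gives graphs that disagree on almost half of all pairs under every bijection, yet are equivalent for the Weisfeiler–Leman algorithm of dimension $o(\log n)$. Their result is unconditional and concerns that algorithm.

We also borrow two standard devices. Encoding linear equations by translations goes back to Cai, Fürer and Immerman [CFI92]. Grouping $m$ constraints into about $\sqrt m$ blocks is the form of birthday repetition [AIM14] used in [BPR16].

### 1.2 The Best Guarantee for Dense Alignment Problems

We describe local statistics by the usual limit objects.

**Definition 1** *A* template *is a Borel function $f$ with values in $\Sigma$ that has one argument in $[0,1]$ for each nonempty $J\subseteq[d]$. We write it as $f(x,\xi)$, where $x=(x_1,\dots,x_d)$ lists the arguments with $|J|=1$ and $\xi$ lists the others.*

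A template generates a random array $R_k(f)$ on $[k]$. Give each nonempty subset of $[k]$ of size at most $d$ an independent uniform variable. The entry at $u=(u_1,\dots,u_d)$ is obtained by evaluating $f$ on the variables of the sets $u(J)=\{u_\alpha:\alpha\in J\}$. We write $f\equiv f'$ if $R_k(f)$ and $R_k(f')$ have the same law for all $k$.

An array $A$ is *$k$-close* to $f$ if its restriction to a random sequence of $k$ distinct vertices is within total variation distance $1/k$ of $R_k(f)$. We write $A_n\to f$ if, for every $k$, the arrays are eventually $k$-close to $f$. Every sequence of arrays of growing size has a subsequence converging to a template, by the Aldous–Hoover representation of dissociated exchangeable arrays [K05, Chapter 7].

For graphs this is the familiar convergence to a symmetric function $U:[0,1]^2\to[0,1]$, called a *graphon* [LS06]. The corresponding template $f_U(x_1,x_2,\xi)$ is the indicator of $\xi<U(x_1,x_2)$.

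**Definition 2** *With $x,\xi,\xi'$ independent and uniform, let*

$$\begin{aligned}\mathrm{low}(f,g)&=\inf_{f'\equiv f,\ g'\equiv g}\ \mathbf E\,c\big(f'(x,\xi),\,g'(x,\xi)\big),\\ \mathrm{ind}(f,g)&=\inf_{f'\equiv f,\ g'\equiv g}\ \mathbf E\,c\big(f'(x,\xi),\,g'(x,\xi')\big).\end{aligned}$$

In the first quantity the two arrays share all their randomness. In the second they share only the variables of single vertices.

**Theorem 1.1** *There is a randomized polynomial-time algorithm, independent of $f$ and $g$, with the following property. If $A_n\to f$ and $B_n\to g$, then its outputs $\pi_n$ satisfy*

$$\mathrm{low}(f,g)\le\liminf \mathrm{OPT}(A_n,B_n)\le\limsup \mathbf E\,\mathrm{val}(\pi_n)\le \mathrm{ind}(f,g).$$

The *randomized ETH* states that no bounded-error algorithm decides 3SAT formulas with $N$ clauses in time $2^{o(N)}$ (see [IPZ01]). Our main result is the following.

**Theorem 1.2** *Assume the randomized ETH. For every $d\ge2$ and $\epsilon>0$ there is a constant $C$ with the following property. Fix any $\Sigma$, $c$, $k$ and any templates with $\mathrm{low}(f,g)+\epsilon<\mathrm{ind}(f,g)-\epsilon$. Then no randomized algorithm running in time $n^{\log n/(\log\log n)^C}$ distinguishes*

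$$\mathrm{OPT}(A,B)\le \mathrm{low}(f,g)+\epsilon\qquad\text{from}\qquad \mathrm{OPT}(A,B)\ge \mathrm{ind}(f,g)-\epsilon,$$

*even when $A$ is $k$-close to $f$ and $B$ is $k$-close to $g$. If $f$ and $g$ generate symmetric arrays, then $A$ and $B$ may be taken symmetric.*

**Corollary 1.3** *Assume the randomized ETH. For all templates $f,g$ and every randomized polynomial-time algorithm, there are instances $A_n\to f$, $B_n\to g$ with $\mathrm{OPT}(A_n,B_n)\to\mathrm{low}(f,g)$ on which the algorithm has $\liminf\mathbf E\,\mathrm{val}(\pi_n)\ge\mathrm{ind}(f,g)$.*

**Remarks:** (i) By [AFK02], the exponent in Theorem 1.2 is optimal up to the power of $\log\log n$.

(ii) For $d\ge3$ a template records structure on pairs, triples and so on, as in strong hypergraph regularity. The theorem says that only the structure on single vertices can be exploited.

(iii) Optimality holds for each pair of limits, in the worst case over instances approaching it. Particular instances, such as random ones, can be easier.

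### 1.3 Thresholds for Graph Problems

We apply these results to the following problems.

GRAPH EDIT DISTANCE: Given two $n$-vertex graphs, find a bijection minimizing the fraction of vertex pairs that are an edge in exactly one of them. We call the minimum their *distance*.

MAXIMUM AGREEMENT: Given two $n$-vertex graphs, find a bijection maximizing the number of pairs that are an edge in both or in neither.

$p$-DENSE MAXIMUM QAP: Given two matrices with entries in $[0,1]$ and off-diagonal averages at least $p$, maximize $\sum_{u\ne v}A(u,v)B(\pi u,\pi v)$.

Call a problem *hard* if, for some $C$, the randomized ETH rules out algorithms running in time $n^{\log n/(\log\log n)^C}$.

**Theorem 1.4** *Let $0<p<1$, and let $\epsilon>0$ be sufficiently small.*

*(a) For two graphs of edge density $p\pm\epsilon$, it is hard to distinguish distance at most $\epsilon$ from distance at least $2p(1-p)-\epsilon$.*

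*(b) A random bijection has approximation ratio $1/2$ for* MAXIMUM AGREEMENT, *and ratio $1/2+\epsilon$ is hard.*

*(c) A random bijection has ratio $p$ for* $p$-DENSE MAXIMUM QAP, *and ratio $p+\epsilon$ is hard.*

*(d) Let $\mathcal C$ be a class of graphs closed under induced subgraphs. If $\mathcal C$ has bounded VC dimension, the algorithm of Theorem 1.1 solves* GRAPH EDIT DISTANCE *with expected additive error $o(1)$ whenever one input lies in $\mathcal C$. Otherwise it is hard to distinguish distance at most $\epsilon$ from distance at least $1/4-\epsilon$, even when both inputs lie in $\mathcal C$.*

Sections 2 and 3 prove Theorem 1.2. Section 4 proves Theorem 1.1, and Section 5 derives the consequences. Two elementary probabilistic facts are collected in Section 7.

## 2 Linear Tests on All Pairs

The reduction starts by turning a formula into a system with one linear test for every ordered pair of *sites*. Each site holds a vector of roughly $\sqrt N$ bits.

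**Notation:** In Sections 2 and 3, asymptotic notation refers to $N\to\infty$ with all other parameters fixed. An event holds **whp** if its probability is $1-o(1)$.

We use the following known result.

**Lemma 2.1** *There are absolute constants $D$ and $\gamma>0$ such that for every $\eta>0$ there are a constant $C_0$ and a polynomial-time reduction as follows. A 3SAT formula with $N$ clauses is mapped to $m$ linear equations over $\mathbb F_2$, where $N\le m\le N\log^{C_0}N$. Each equation has between one and three variables, and each variable occurs in at most $D$ equations. If the formula is satisfiable, some assignment violates at most $\eta m$ equations. Otherwise every assignment violates at least $\gamma m$.*

Bafna, Minzer and Vyas [BMV25] reduce 3SAT to label cover with size $N\,\mathrm{polylog}\,N$, perfect completeness, arbitrarily small constant soundness and constant alphabets. Håstad's reduction [H01] increases the size by a constant factor and gives equations with completeness $1-\eta$ and soundness $3/4$. Expander replacement [PY91] bounds the occurrences. It preserves the least number of violated equations and increases the size by an absolute constant factor. Taking disjoint copies ensures $m\ge N$.

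**Lemma 2.2** *For every $\epsilon>0$ there are a constant $C_1$ and a randomized reduction as follows. From a formula with $N$ clauses it produces, in time $2^{O(\ell)}$:*

- *integers $\ell$ and $L$ with $\sqrt N\le\ell\le\sqrt N\log^{C_1}N$ and $4^\ell\le L\le 2^{O(\ell)}$;*
- *for each ordered pair of distinct sites $i,j\in[L]$, a linear map $\lambda_{ij}:\mathbb F_2^\ell\times\mathbb F_2^\ell\to\mathbb F_2^{2t}$ and a vector $y_{ij}\in\mathbb F_2^{2t}$, where $t$ depends only on $\epsilon$.*

*Say that $z=(z_1,\dots,z_L)$ passes the test $(i,j)$ if $\lambda_{ij}(z_i,z_j)=y_{ij}$. Then **whp** the following holds. If the formula is satisfiable, some $z$ passes at least a $1-\epsilon$ fraction of the tests. Otherwise every $z$ passes at most an $\epsilon$ fraction.*

**Proof.** Consider a system as in Lemma 2.1, without unused variables. Let $I$ be the set of incidences $(e,v)$, where $v$ is a variable of equation $e$. Thus $m\le|I|\le3m$.

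In the usual two-prover game, the verifier picks $(e,v)\in I$ uniformly. One prover receives $e$ and assigns bits to its variables. The other receives $v$ and assigns it a bit. They win if the first answer satisfies $e$ and the two answers agree on $v$.

For an unsatisfiable formula the value is at most $1-\gamma/3$. Answers have at most three bits. Hence Raz's parallel repetition theorem [Raz98] gives a $t$, depending only on $\epsilon$, for which the $t$-fold repeated game has value at most $\epsilon/2$. We take $\eta=\epsilon/(6t)$. For a satisfiable formula, answering according to a best assignment wins the repeated game with probability at least $1-3t\eta=1-\epsilon/2$.

*Blocks.* Let $K=\lfloor\sqrt m/\log m\rfloor$. Place each equation independently and uniformly in one of $K$ equation blocks, and each variable in one of $K$ variable blocks. By Lemma 7.1, **whp** every block has at most $6m/K$ members.

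The *cell* $(a,b)$ consists of the incidences whose equation is in block $a$ and whose variable is in block $b$. Let $p(a,b)$ be its share of $I$. Two distinct incidences lie in the same cell with probability $1/K$ if they share an equation or a variable, and $1/K^2$ otherwise. By Cauchy–Schwarz,

$$\mathbf E\Big(\sum_{a,b}|p(a,b)-K^{-2}|\Big)^2\le K^2\,\mathbf E\sum_{a,b}p(a,b)^2-1\le\frac{K^2+(D+2)K}{m}=o(1).$$

So **whp** $p$ is within $o(1)$ of uniform in total variation. Fix blocks with these two properties.

*Tests.* Let $\ell=t\lceil24m/K\rceil$ and $L=K^{2t}4^\ell$. Give each site $i$ an address $(a_1(i),\dots,a_t(i),b_1(i),\dots,b_t(i))\in[K]^{2t}$, using all addresses equally often.

We read a vector $z_i\in\mathbb F_2^\ell$ as $t$ segments. Segment $s$ contains a separate assignment to the variables of each equation in block $a_s(i)$. It also contains a bit for each variable in block $b_s(i)$.

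Independently for each ordered pair $(i,j)$ and each $s\in[t]$, pick a uniform incidence $(e_s,v_s)$ in the cell $(a_s(i),b_s(j))$. The test $(i,j)$ requires, for every $s$, that the answer to $e_s$ in segment $s$ of $z_i$ and the answer to $v_s$ in segment $s$ of $z_j$ win the game. These are $2t$ affine conditions, which define $\lambda_{ij}$ and $y_{ij}$. If one of the cells is empty, we set $\lambda_{ij}=0$ and $y_{ij}=0$.

*Analysis.* Fix $z$. It defines a strategy for the repeated game. The first prover picks a uniform site $i$ whose blocks $a_s(i)$ contain his respective questions, and answers from $z_i$. The second picks a site $j$ in the same way using the blocks $b_s(j)$, and answers from $z_j$.

In this experiment the $t$ cells have law $p^{\otimes t}$, which is within $o(1)$ of uniform. Given the cells, the sites and incidences have the same law as they do for two independent uniform sites and their test. Two such sites coincide with probability $1/L$. Therefore the expected fraction of tests passed by $z$ is the winning probability of this strategy, up to an $o(1)$ term independent of $z$.

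The tests are independent. By Lemma 7.1 the fraction passed deviates from its expectation by more than $\epsilon/4$ with probability $\exp(-\Omega(L^2))$. There are only $2^{\ell L}$ choices of $z$, so **whp** this happens for none of them. This proves the unsatisfiable case. In the satisfiable case, fill every $z_i$ from a best assignment. ■

## 3 The Reduction to Alignment

Fix templates $f,g$ and a system of tests from Lemma 2.2 that satisfies its conclusion. Let

$$q=2^\ell,\qquad V=[L]\times\mathbb F_2^\ell,\qquad n=Lq.$$

The vertex $(i,w)$ belongs to site $i$. A set or tuple of vertices is *spread* if its members belong to distinct sites. For fixed $k$, all but an $O(1/L)$ fraction of $k$-tuples are spread.

### 3.1 The naming procedure

We generate $A$ and $B$ from their templates, except that the random variables are attached to *names* of sets. Many sets share a name, and the tests determine which sets of $A$ share names with which sets of $B$. For now we allow real random numbers and exact evaluation of $f$ and $g$.

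NAMING:

*Given:* The tests $(\lambda_{ij},y_{ij})$ and templates $f,g$.

*Procedure:* Let $S=\{(i,w_i):i\in T\}$ be a spread set with $1\le|T|\le d$. Define

$$\begin{aligned}\mathrm{name}_A(S)&=\Big(T,\ \big(\lambda_{ij}(w_i,w_j)\big)_{i\ne j\in T}\Big),\\ \mathrm{name}_B(S)&=\Big(T,\ \big(\lambda_{ij}(w_i,w_j)+y_{ij}\big)_{i\ne j\in T}\Big).\end{aligned}$$

Give every possible name one independent uniform variable in $[0,1]$, used by both arrays. For a spread tuple $u$, obtain $A(u)$ by evaluating $f$ on the variables of the names $\mathrm{name}_A(u(J))$. Obtain $B(u)$ from $g$ and the names $\mathrm{name}_B(u(J))$. Put a fixed symbol in all other entries.

The entries of tuples that are not spread affect the estimates below by only $o(1)$. Both names of a single vertex record just its site. We denote the variable of site $i$ by $x_i$, and the list of site variables of a tuple $u$ by $x_u$.

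**Lemma 3.1** *Fix $k$ and a bounded Borel function $\Psi$ of variables indexed by the nonempty subsets of $[k]$ of size at most $d$. For each spread $k$-tuple, evaluate $\Psi$ on the variables of the $A$-names of its subsets. Then **whp** the average of these values is $\mathbf E\,\Psi\pm o(1)$, where the expectation is over independent uniform arguments. The same holds for $B$-names.*

**Proof.** Distinct subsets of a spread tuple have distinct sets of sites, and hence distinct names. So each term has expectation $\mathbf E\,\Psi$. Two tuples with no common site give independent terms. The variance of the average is therefore $O(1/L)$, and Chebyshev's inequality applies. ■

In particular, **whp** the laws of the $k$-vertex samples of $A$ and $B$ are within $o(1)$ of those of $R_k(f)$ and $R_k(g)$.

### 3.2 Satisfiable formulas

**Lemma 3.2** *If some $z$ passes a $1-\epsilon$ fraction of the tests, then **whp***

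$$\mathrm{OPT}(A,B)\le\mathbf E\,c\big(f(x,\xi),g(x,\xi)\big)+d^2\epsilon+o(1).$$

**Proof.** Let $\pi(i,w)=(i,w+z_i)$. If the test $(i,j)$ is passed, linearity gives

$$\lambda_{ij}(w_i+z_i,w_j+z_j)+y_{ij}=\lambda_{ij}(w_i,w_j).$$

For all but a $d^2\epsilon$ fraction of spread tuples $u$, every test among the sites of $u$ is passed. For these tuples $\mathrm{name}_B(\pi u(J))=\mathrm{name}_A(u(J))$ for all $J$. Hence $A(u)$ and $B(\pi u)$ are the values of $f$ and $g$ at the same point. Apply Lemma 3.1 with $\Psi=c(f,g)$. ■

### 3.3 Unsatisfiable formulas

Now suppose that every $z$ passes at most an $\epsilon$ fraction of the tests. We must handle all permutations, including those that do not respect the sites.

Given $\pi$, call a $d$-tuple $u$ *separated* if $u$ and $\pi u$ are spread and

$$\mathrm{name}_A(u(J))\ne\mathrm{name}_B(\pi u(J'))\qquad\text{whenever }|J|,|J'|\ge2.$$

**Lemma 3.3** *For every $\pi$, all but a $d^2\epsilon+O(1/L)$ fraction of tuples are separated.*

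**Proof.** For a vertex $v=(i,w)$ with $\pi v=(i',w')$, let $\Delta(v)=w+w'$. Call an ordered pair $(v,v')$ of vertices in distinct sites $i,j$ *passing* if $\lambda_{ij}(\Delta(v),\Delta(v'))=y_{ij}$.

Pick one vertex $v_i$ independently and uniformly from each site, and put $z_i=\Delta(v_i)$. The expected fraction of tests passed by $z$ equals the fraction of passing pairs. So that fraction is at most $\epsilon$.

Discard the tuples for which $u$ or $\pi u$ is not spread. Also discard those for which $\pi u_\alpha$ lies in the site of $u_\beta$ for some $\alpha\ne\beta$. Given $u_\alpha$, the latter event has probability at most $q/(n-1)$. We have therefore discarded an $O(1/L)$ fraction.

Suppose that a remaining tuple has $\mathrm{name}_A(u(J))=\mathrm{name}_B(\pi u(J'))$ with $|J|\ge2$. Then $|J'|=|J|$, and each $\pi u_\alpha$ with $\alpha\in J'$ lies in the site of some $u_\beta$ with $\beta\in J$. Necessarily $\beta=\alpha$. Hence $J'=J$, and $\pi$ keeps these vertices in their sites.

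Adding corresponding components of the two names now shows that $(u_\alpha,u_\beta)$ is passing for all distinct $\alpha,\beta\in J$. At most a $d^2\epsilon$ fraction of tuples contain a passing pair. ■

We need some notation, which will be used again in Section 4. Let $\bar f(x)$ be the law of $f(x,\xi)$ for uniform $\xi$, and define $\bar g$ likewise. Extend $c$ bilinearly to pairs of distributions on $\Sigma$. The extension is 1-Lipschitz in each argument for the $\ell_1$ norm.

Cut $[0,1]$ into $r$ equal intervals. Let $\bar f_r$ and $\bar g_r$ be the averages of $\bar f$ and $\bar g$ over the $r^d$ resulting boxes. We also regard them as functions on $[r]^d$. For large enough $r$,

$$\mathbf E\,\|\bar f(x)-\bar f_r(x)\|_1\le\epsilon,\qquad \mathbf E\,\|\bar g(x)-\bar g_r(x)\|_1\le\epsilon. \tag{2}$$

For a distribution $\nu$ on $[r]^2$, let

$$Q(\nu)=\mathbf E\,c\big(\bar f_r(h_1,\dots,h_d),\ \bar g_r(h'_1,\dots,h'_d)\big),$$

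where the pairs $(h_\alpha,h'_\alpha)$ are independent with law $\nu$.

**Lemma 3.4** *If both marginals of $\nu$ are uniform, then $Q(\nu)\ge\mathrm{ind}(f,g)$.*

**Proof.** Draw $(h,h')$ from $\nu$, and then draw independent uniform points from the intervals $h$ and $h'$. The resulting pair has the law of $(\varphi(s),\psi(s))$ for uniform $s\in[0,1]$ and suitable Borel maps $\varphi,\psi$. Both maps preserve Lebesgue measure.

Applying $\varphi$ to each vertex argument of $f$ gives a template $f'\equiv f$. Applying $\psi$ in $g$ gives $g'\equiv g$. By construction, $\mathbf E\,c(f'(x,\xi),g'(x,\xi'))=Q(\nu)$. ■

**Lemma 3.5** *With high probability, $\mathrm{OPT}(A,B)\ge\mathrm{ind}(f,g)-(d^2+3)\epsilon-o(1)$.*

**Proof.** Fix $r$ satisfying (2), and first expose the site variables. By Lemma 3.1, **whp** each interval contains a $1/r\pm o(1)$ fraction of them. Also **whp**, the averages of $\|\bar f(x_u)-\bar f_r(x_u)\|_1$ and $\|\bar g(x_u)-\bar g_r(x_u)\|_1$ over spread tuples are at most $\epsilon+o(1)$. Condition on site variables with these properties. None of the properties refers to a permutation, so the error terms below are uniform in $\pi$.

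Fix $\pi$. For a separated tuple, $A(u)$ and $B(\pi u)$ depend on disjoint sets of unexposed variables. Their expected cost is therefore $c(\bar f(x_u),\bar g(x_{\pi u}))$.

Let $\nu$ be the joint law of the intervals containing the site variables of $v$ and $\pi v$, for a uniform vertex $v$. By Lemma 3.3 and the Lipschitz property of $c$,

$$\mathbf E\,\mathrm{val}(\pi)\ge Q(\nu)-(d^2+2)\epsilon-o(1).$$

The marginals of $\nu$ are within $o(1)$ of uniform. By Lemmas 7.2 and 3.4, $Q(\nu)\ge\mathrm{ind}(f,g)-o(1)$.

It remains to pass from one permutation to all. For $2\le s\le d$, there are at most $2^{2td^2}L^s=O(L^s)$ names involving $s$ sites. The variable of such a name affects the cost of $u$ only if $u$ or $\pi u$ meets all $s$ sites. Changing it thus changes $\mathrm{val}(\pi)$ by $O(L^{-s})$. The squares of these bounds sum to $O(L^{-2})$, and Lemma 7.1 gives

$$\mathbf{Pr}\big[\mathrm{val}(\pi)<\mathbf E\,\mathrm{val}(\pi)-\epsilon\big]\le\exp(-\Omega(L^2)).$$

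Since $L\ge q^2$, we have $n\le L^{3/2}$ and $n!=\exp(o(L^2))$. A union bound over all permutations finishes the proof. ■

### 3.4 Proof of Theorem 1.2

Run the construction with $\epsilon'=\epsilon/(d^2+5)$ in place of $\epsilon$. Replace $f$ and $g$ by equivalent templates for which

$$\mathbf E\,c(f(x,\xi),g(x,\xi))\le\mathrm{low}(f,g)+\epsilon'.$$

This changes neither $\mathrm{ind}$ nor the meaning of $k$-closeness. By Lemmas 3.2 and 3.5, **whp** the optimum is at most $\mathrm{low}+(d^2+1)\epsilon'+o(1)$ for a satisfiable formula. For an unsatisfiable one, **whp** it is at least $\mathrm{ind}-(d^2+3)\epsilon'-o(1)$.

Next we remove the real numbers. Fix $\delta>0$ with $200\delta\le\epsilon'$ and $100\delta k^d\le1/(2k)$. Each template agrees, outside a set of measure $\delta$, with a function of finitely many binary digits of its arguments. The reduction uses these two finite tables. If the templates generate symmetric arrays, it evaluates one ordering of each $d$-set and copies the result to the others.

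Each entry differs from that of the ideal construction with probability at most $\delta$. By Markov's inequality, with probability at least $0.98$ neither array changes in more than a $100\delta$ fraction of its entries. The optimum then moves by at most $\epsilon'$, and the law of a $k$-vertex sample by at most $1/(2k)$. So with probability $0.98-o(1)$ the instance satisfies the promise of the theorem, on the side given by the formula.

Finally, $\log n=\Theta(\ell)$, so the reduction takes time $2^{o(N)}$. Moreover $\log^2n=O(N\log^{2C_1}N)$ and $\log\log n=\Theta(\log N)$. With $C=2C_1+1$ we get

$$n^{\log n/(\log\log n)^C}=2^{O(N/\log N)}.$$

An algorithm with this running time would contradict the randomized ETH. The constant $C$ depends only on $\epsilon$ and $d$. ■

## 4 The Matching Approximation Algorithm

In this section we prove Theorem 1.1.

For its first inequality, let $\pi_n^*$ be optimal, and consider the arrays $u\mapsto(A_n(u),B_n(\pi_n^*u))$ over the alphabet $\Sigma^2$. Pass to a subsequence that attains the lower limit of the optimum and on which these arrays converge to a template $(f',g')$. Then $f'\equiv f$ and $g'\equiv g$. The optimum tends to $\mathbf E\,c(f'(x,\xi),g'(x,\xi))$, which is at least $\mathrm{low}(f,g)$.

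The second inequality is immediate. For the third we describe the algorithm.

The *cut norm* of $M:V^d\to\mathbb R$ is

$$\|M\|_\square=n^{-d}\max_{S_1,\dots,S_d\subseteq V}\Big|\sum_{u\in S_1\times\dots\times S_d}M(u)\Big|.$$

Let $A^\sigma$ be the indicator of $A(u)=\sigma$, taken to be zero on tuples with a repetition. For a partition $\mathcal P$ of $V$, let $A^\sigma_{\mathcal P}$ be its average on each product of $d$ parts. We use two published results.

- **Weak regularity** [FK99]. For every $\delta>0$, a randomized algorithm finds, with probability at least $1-\delta$, a partition into at most $T(\delta)$ parts with $\|A^\sigma-A^\sigma_{\mathcal P}\|_\square\le\delta$ for all $\sigma$. It takes time $T(\delta)n^{O(1)}$, where $T$ is computable. (The partition is the common refinement of the sets in the cut decompositions.)
- **Sampling** [AFKK03]. For every $\theta>0$ there are $\delta>0$ and $k_0$ such that the following holds for $k\ge k_0$ and large $n$. If $|M|\le1$ and $\|M\|_\square\le\delta$, then with probability at least $1-\theta$ the restriction of $M$ to $k$ random vertices has cut norm at most $\theta$.

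ALIGN($\delta$):

*Given:* Arrays $A$ and $B$.

*Procedure:* Compute weakly regular partitions $\mathcal P$ of $A$ and $\mathcal P'$ of $B$ with parameter $\delta$. For a distribution $\mu$ on $\mathcal P\times\mathcal P'$ whose marginals are the relative sizes of the parts, let

$$\Phi(\mu)=\mathbf E\sum_{\sigma,\tau}c(\sigma,\tau)\,A^\sigma_{\mathcal P}(P_1,\dots,P_d)\,B^\tau_{\mathcal P'}(P'_1,\dots,P'_d),$$

where the pairs $(P_\alpha,P'_\alpha)$ are independent with law $\mu$. Minimize $\Phi$ within $\delta$ by searching a net whose size depends only on $\delta$. Choose a permutation $\pi_0$ sending at least $\lfloor n\mu(P,P')\rfloor$ vertices of $P$ into $P'$, for all $P,P'$. Output $\rho'\pi_0\rho^{-1}$, where $\rho$ and $\rho'$ are independent uniform permutations preserving each part of $\mathcal P$ and $\mathcal P'$ respectively.

For a fixed tuple $u$, the tuples $\rho u$ and $\rho'\pi_0u$ are independent. Each is uniform among the tuples without repetition in its product of parts. For fixed $\delta$, the expected value of the output is therefore $\Phi(\mu)+o(1)$.

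**Lemma 4.1** *Let $A_n\to f$, $B_n\to g$ and $\epsilon>0$. For every sufficiently small $\delta$, and then every sufficiently large $n$, any partitions satisfying the weak regularity guarantee give $\min\Phi\le\mathrm{ind}(f,g)+4\epsilon$.*

**Proof.** Replace the templates by equivalent ones with $\mathbf E\,c(\bar f(x),\bar g(x))\le\mathrm{ind}(f,g)+\epsilon$. Choose $r$ as in (2). Then

$$r^{-d}\sum_{h\in[r]^d}c(\bar f_r(h),\bar g_r(h))\le\mathrm{ind}(f,g)+3\epsilon. \tag{3}$$

Take $\theta$ small in terms of $\epsilon,r,d,|\Sigma|$. Take $\delta$ small enough for the sampling result, and $k$ large in terms of all these parameters.

Couple the $k$-vertex sample of $A=A_n$ with $R_k(f)$ so that they coincide with probability $1-o(1)$. Each sampled vertex now has a part in $\mathcal P$. It also has an interval in $[r]$, namely the one containing its variable in $R_k(f)$. By the sampling result and Chebyshev's inequality, there is an outcome in which the two arrays coincide and:

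1. the restriction of every $A^\sigma-A^\sigma_{\mathcal P}$ has cut norm at most $\theta$;
2. the empirical distributions of parts and of intervals are within $\theta$ of their expectations in total variation;
3. for all $h\in[r]^d$ and $\sigma$, the number of tuples with intervals $h$ and symbol $\sigma$ is $k^d\big(r^{-d}\bar f_r(h)(\sigma)\pm\theta\big)$.

Take the empirical joint distribution of part and interval in this outcome. By item 2 and Lemma 7.2, it is within $2\theta$ of a distribution $\omega$ whose marginals are exactly the relative part sizes and the uniform distribution. Items 1 and 3 give

$$\sum_{P_1,\dots,P_d}A^\sigma_{\mathcal P}(P_1,\dots,P_d)\prod_{\alpha=1}^d\omega(P_\alpha,h_\alpha)=r^{-d}\bar f_r(h)(\sigma)\pm O(d\theta). \tag{4}$$

Obtain $\omega'$ from $B_n$ and $g$ in the same way, and put

$$\mu(P,P')=r\sum_{s\in[r]}\omega(P,s)\,\omega'(P',s).$$

This distribution has the required marginals. Expand $\Phi(\mu)$ and use (4) for both arrays. The result differs from the left side of (3) by $O(d|\Sigma|^2r^{2d}\theta)$, which is at most $\epsilon$ for small $\theta$. ■

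The algorithm of Theorem 1.1 runs ALIGN($1/j$) for $j=1,\dots,j(n)$ and returns the best permutation. Here $j(n)$ tends to infinity slowly enough to keep the total time polynomial. Every fixed $\delta=1/j$ is eventually tried. For all small such $\delta$, counting the failure probabilities and the error of the net, Lemma 4.1 gives

$$\limsup\mathbf E\,\mathrm{val}(\pi_n)\le\mathrm{ind}(f,g)+4\epsilon+3\delta.$$

Letting $\delta$ and then $\epsilon$ tend to zero proves the theorem. ■

## 5 Approximation Thresholds

### 5.1 Optimality of the algorithm

We prove Corollary 1.3. If $\mathrm{low}=\mathrm{ind}$, any convergent sequence will do, by Theorem 1.1.

Otherwise fix a large $j$. We claim that there are arbitrarily large $j$-close instances with optimum at most $\mathrm{low}+1/j$ on which the algorithm has expected value at least $\mathrm{ind}-2/j$.

Suppose not. By Markov's inequality, on every large instance of this kind the algorithm returns a permutation of value less than $\mathrm{ind}-1/j$ with probability at least $1/j$. Running it $O(j)$ times then contradicts Theorem 1.2 with $k=j$ and $\epsilon=1/j$.

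Choose one such instance for each $j$, with growing sizes. By Theorem 1.1 their optima tend to $\mathrm{low}$. ■

### 5.2 Edit distance, agreement and quadratic assignment

Let $c(\sigma,\tau)$ be the indicator of $\sigma\ne\tau$ on $\{0,1\}$. For every graphon $U$ we have

$$\mathrm{low}(f_U,f_U)=0,\qquad \mathrm{ind}(f_U,f_U)=2\int U(1-U). \tag{5}$$

The first equality is clear. For the second, let $U'$ and $U''$ be the edge probability functions of two templates equivalent to $f_U$. These graphons generate the same random graphs as $U$. By the uniqueness theorem for graphons [BCL10], their values have the same distribution as those of $U$. The probability of a mismatch at a given $x$ is

$$U'(1-U'')+U''(1-U')=U'(1-U')+U''(1-U'')+(U'-U'')^2.$$

Its integral is at least $2\int U(1-U)$, with equality when $U'=U''=U$.

Part (a) of Theorem 1.4 follows from Theorem 1.2 with the constant graphon $p$ and $k\ge1/\epsilon$.

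For (b), write the two edge densities as $a\le1-b$. No bijection agrees on more than an $a+b$ fraction of the pairs. A random one agrees, in expectation, on a fraction

$$a+b-2ab\ge(a+b)-\tfrac12(a+b)^2\ge\tfrac12(a+b).$$

Hardness is part (a) with $p=1/2$.

For (c), let the two averages be $a,b\ge p$. The normalized optimum is at most $\min(a,b)$, and a random bijection gives $ab\ge p\min(a,b)$.

For hardness, apply (a) with a density $p'$ slightly larger than $p$ and an error $\epsilon'<p'-p$. The fraction of pairs that are common edges is half of the sum of the two densities, minus half of the mismatch fraction. Its maximum is at least $p'-2\epsilon'$ in one case and at most $p'^2+2\epsilon'$ in the other. The ratio can be made smaller than $p+\epsilon$. ■

### 5.3 Hereditary classes

We prove Theorem 1.4(d). First suppose that $\mathcal C$ has bounded VC dimension. Then every limit graphon of $\mathcal C$ takes only the values 0 and 1, almost everywhere [LS10]. Hence every template equivalent to such a limit is almost surely a function of $x$ alone. It follows that $\mathrm{low}=\mathrm{ind}$, whatever the second template is.

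If the expected additive error did not tend to zero, we could choose a convergent sequence of instances on which it stays above a positive constant. This would contradict Theorem 1.1.

Now suppose that the VC dimension is unbounded. Then $\mathcal C$ contains all bipartite graphs, all complements of bipartite graphs, or all split graphs [BLL+15]. Let $U$ equal $1/2$ between the two halves of $[0,1]$. Within each half, let it equal 0 or 1 according to the family contained in $\mathcal C$. By (5), $\mathrm{ind}(f_U,f_U)=1/4$.

Apply the reduction of Section 3 with $f=g=f_U$. This template depends on one binary digit of each argument, so it needs no approximation. Two vertices of one site belong to the same half, and we give their pair the constant value of that half. This changes an $o(1)$ fraction of the entries and puts both graphs in $\mathcal C$. Lemmas 3.2 and 3.5 give the stated gap. ■

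## 6 Conclusion

Under the randomized ETH, the best polynomial-time guarantee for a dense alignment problem with limits $f,g$ is $\mathrm{ind}(f,g)$. Improving on it by any constant, where the optimum allows this, costs nearly as much time as running the approximation scheme of [AFK02].

We have not settled the question of [DGNN26], in which the close pairs are exactly isomorphic. Theorem 1.4(a) shows, under the same hypothesis, that no polynomial-time algorithm for that problem can tolerate a constant rate of noise. A lower bound without noise would also be a lower bound for graph isomorphism itself. It would also be interesting to remove the power of $\log\log n$ from Theorem 1.2.

## 7 Tail Bounds and Couplings

The first lemma is the bounded differences inequality [M89].

**Lemma 7.1** *Let $Z$ be a function of independent random variables, and suppose that changing the $i$th variable changes $Z$ by at most $b_i$. Then for every $s>0$,*

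$$\mathbf{Pr}\big[|Z-\mathbf EZ|\ge s\big]\le2\exp\Big(-2s^2\Big/\sum_ib_i^2\Big).$$

**Lemma 7.2** *Let $\nu$ be a distribution on a product of two finite sets. Suppose its marginals are within total variation distance $\theta$ of $p$ and $p'$. Then $\nu$ is within $2\theta$ of a distribution with marginals exactly $p$ and $p'$.*

**Proof.** Draw $(X,Y)$ from $\nu$. Using maximal couplings, draw $X'$ given $X$ and $Y'$ given $Y$ so that they have laws $p$ and $p'$, and each differs from its original with probability at most $\theta$. The law of $(X',Y')$ is as required. ■
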